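# THE OPTIMAL ORDER OF RATIONAL APPROXIMATION METHODS BASED ON LOCAL EXTREMA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the highest local order of convergence of deterministic methods that compute a best rational approximation from the local extrema of successive error curves and from exact line searches. Suppose that the type $(l,m)$ satisfies $l+m\ge4$ and that the solution is nondegenerate, with a standard error curve. Then this order is $3$ for analytic functions, and $2q+3$ if $q$ further values are taken near each extremum. For $C^s$ functions, $s\ge 2$, without further values, it is an explicit number in $[2,3)$. These orders are attained by linear programming with no line search.

## 1. Introduction

Let $R_{l,m}$, $l+m\ge1$, be the set of quotients $R=P/Q$ with $\deg P\le l$, $\deg Q\le m$ and $Q>0$ on $[a,b]$. We normalize $Q(a)=1$ and write $R=R_\theta$, where the coefficient vector $\theta$ ranges over a convex set $\Theta$ of dimension $l+m+1$. Denote by $R^*$ the best approximation to $f$ in the maximum norm. Put $S^*=R^*-f$, $d^*=\|S^*\|$ and $N=l+m+2$.

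Call $f\in C^2[a,b]$ *regular* if the following conditions hold.

- $R^*=P^*/Q^*$ is nondegenerate: $P^*,Q^*$ are coprime, and $\deg P^*=l$ or $\deg Q^*=m$.
- The error curve is standard: $S^*(z_i)=\sigma_id^*\ne0$, with alternating signs $\sigma_i$, at points $a=z_1<\dots<z_N=b$, and the only zeros of $S^{*\prime}$ in $[a,b]$ are simple zeros at $z_2,\dots,z_{N-1}$.

The *table* of $R$ is the list of positive local maxima and negative local minima of $R-f$, with their positions and values. The second Remes algorithm computes each approximation from the table of the preceding one, and its classical rate is quadratic (see [9], [7], [4]). Har-El and Kaniel [5] solve a linear program on the table and then minimize the error exactly along the resulting line. They give no rate, and suggest that using more points accelerates convergence. Here we find how much can be gained from the tables, from the line search and from additional points.

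A *method of class $(r,q)$* starts from a given $R^{(1)}$ and its table. Its $K$th step has two parts, each governed by an arbitrary deterministic rule that may use everything learned so far.

1. It obtains the value of $f$ at no more than $q$ points in the cell of each point in the table of $R^{(K)}$. The *cell* of a tabulated point is the part of $[a,b]$ to which no other point of that table is nearer.
2. It names a nonempty, relatively closed, convex set $\Lambda_K\subset\Theta$ of dimension at most $r$. It receives a minimizer $R^{(K+1)}$ of $\|R-f\|$ over $\Lambda_K$, together with its table.

A *run* is any sequence obtained in this way, and $e_K=\|R^{(K)}-f\|-d^*$. The Remes algorithm is of class $(0,0)$. The algorithm of [5] is of class $(1,0)$, if its search line is taken closed in $\Theta$.

Order of convergence is a local notion. Fix a regular $f_0$, and let $\bar e>0$ be the number that Proposition 1 attaches to it. Put $\Lambda_0=\{R^{(1)}\}$. A run *escapes* if, for some $K\ge0$, every member of $\Lambda_K$ has error greater than $d^*+\bar e$. If $e_1\le\bar e$ and each $\Lambda_K$ contains $R^{(K)}$, as in [5], escape is impossible.

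Let $\Omega$ be a bounded complex neighborhood of $[a,b]$. Let $A(\Omega)$ be the space of bounded analytic functions on $\Omega$ that are real on $[a,b]$, with the supremum norm.

**THEOREM 1.** *Let $f_0\in A(\Omega)$ be regular, let $q\ge0$, and put $\tau=2q+3$.*

(i) *There is a method of class $(0,q)$ such that, whenever $\|f-f_0\|_{A(\Omega)}$ and $e_1$ are sufficiently small, the run does not escape and $e_K\le\exp(-c\tau^K)$ for all $K$, with $c>0$.*

(ii) *Let $l+m\ge r+3$. For every method of class $(r,q)$ and every $R^{(1)}$ there is a regular $f$, arbitrarily near $f_0$ in $A(\Omega)$, for which some run either escapes, or is infinite and satisfies*
$$e_K\ge\exp(-C\tau^K)\quad\text{for all }K \tag{1}$$
*with some constant $C$.*

In (ii) the difference $f-f_0$ will be entire. For finite smoothness, let $C^s$ be the usual space when $s$ is an integer and the Hölder space otherwise. For $s\ge2$ define $\tau_s>1$ by
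$$\sum_{j\ge0}\mu_j\tau_s^{-j-1}=1,\qquad \mu_j=\min\{2,\max\{s-2j,0\}\}. \tag{2}$$
Thus $\tau_s=1+\sqrt{s-1}$ for $2\le s\le4$, and $\tau_s$ increases to $3$.

**THEOREM 2.** *Let $s\ge2$ and let $f_0\in C^s$ be regular. Then* (i) *and* (ii) *hold with $C^s$ in place of $A(\Omega)$, with $q=0$ and $\tau=\tau_s$.*

So quadratic convergence is optimal in $C^2$ and in no smoother class, and for $l+m\ge4$ an exact line search does not raise the optimal order.

The closest earlier result concerns root-finding. Brent, Winograd and Wolfe [2] proved that locally convergent iterations with memory, using a function and its first $d$ derivatives, have maximal order $d+2$. From them we take the local formulation and the idea of perturbing the function without changing the data already seen. Acceleration by interpolation at earlier points is developed by Traub [8], and multipoint iterations by Kung and Traub [6].

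These results do not cover the present problem. Here the method does not choose the tabulated points: they are exact solutions of equations involving $f$, and the search solves further such equations. All these solutions move when $f$ is perturbed. We know of no earlier bound on the order of arbitrary methods of this kind.

## 2. The algorithm with memory

Let $x_1,\dots,x_N$ be the tabulated points of $S=R_\theta-f$.

**LINEAR PROGRAMMING PROBLEM (LP).** Maximize $\varepsilon$, over $\varepsilon$ and the increments $\Delta$ of $\theta$, subject to
$$\operatorname{sign}S(x_i)\,[S(x_i)+\nabla_\theta R_\theta(x_i)\cdot\Delta]+\varepsilon\le\|S\|,\qquad i=1,\dots,N.$$

This is the problem LP1 of [5], normalized, and without the bounds on the variables, which are not needed near $R^*$. We call the passage from $\theta$ to $\theta+\Delta$ an *LP step*.

Let $\Delta^{(1)}$ be the increment at $R^{(1)}$ and put $\eta=|\Delta^{(1)}|^{1/3}$. If $\eta=0$, keep $R^{(1)}$, which is then optimal. Otherwise define tolerances, in the analytic and $C^s$ cases respectively, by
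$$\varepsilon_1=\varepsilon_2=\eta^2,\qquad \varepsilon_{K+1}=\eta^{-q-2}\varepsilon_K^{2q+3}\quad(K\ge2), \tag{3}$$
$$\varepsilon_1=\eta^2,\qquad \varepsilon_{K+1}=\eta^{-1}\prod_{j=0}^{K-1}\varepsilon_{K-j}^{\mu_j}\quad(K\ge1). \tag{4}$$

The indices $2,\dots,N-1$ are called *interior*. At an interior tabulated point $x_i^{(K)}$ of $R^{(K)}$ we know both $f$ and $f'$, since $(R^{(K)}-f)'$ vanishes there. For each interior $i$ keep a list, newest entries first. It contains each $x_i^{(k)}$ twice, and each additional point taken near $x_i^{(k)}$ once.

If $K=1$ or $s=2$, obtain $\hat\theta$ from $\theta^{(K)}$ by one LP step and go to (C). Otherwise begin with (A).

**(A)** Let $H_i$ be the Hermite interpolant of $f$ at the $i$th list. In the $C^s$ case use only the first $\min\{\lceil s\rceil,2K\}$ entries. The *model table* of $R$ consists of $a$ and $b$, with the known values of $R-f$, and, for each interior $i$, the critical point of $R-H_i$ nearest $x_i^{(K)}$, with the value of $R-H_i$. Starting from $\theta^{(K)}$, take $\lceil\log_2(2q+4)\rceil$ LP steps with model tables. Call the result $\hat\theta$, and its model points $\hat z_i$.

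**(B)** If $q\ge1$, then for each interior $i$ evaluate $f$ at $q$ distinct new points whose distances from $\hat z_i$ lie between $\varepsilon_K^2/4$ and $\varepsilon_K^2/2$. Add them to the list and recompute $\hat\theta$ by (A).

**(C)** Choose $\theta^{(K+1)}$ within $\eta\varepsilon_{K+1}$ of $\hat\theta$, so that $(R^{(K+1)})'(y)\ne f'(y)$ at every interior point $y$ tabulated so far.

The choice in (C) is possible because $R_\theta'(y)$ is a nonconstant rational function of $\theta$. It prevents an interior point from being tabulated twice. We shall see that all the instructions make sense under the hypotheses of (i). In other cases the method may be defined arbitrarily.

## 3. Convergence

In the proofs $c$ and $C$ are positive constants, independent of $K$ and $\eta$, and uniform over the neighborhoods in question. Propositions 1 to 4 are standard in substance, but we need them in uniform versions.

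**PROPOSITION 1.** *There are a closed ball $V\subset\Theta$ about $\theta^*(f_0)$, an open ball $U\subset C^2$ about $f_0$, and numbers $\bar e>0$ and $0<\rho<1$ such that the intervals $J_i=\{x\in[a,b]:|x-z_i(f_0)|\le3\rho\}$ are disjoint and the following hold for $f\in U$.*

(a) *For $\theta\in V$ the table of $R_\theta$ has $N$ points $x_i(\theta,f)$, with $x_1=a$, $x_N=b$ and $|x_i-z_i(f_0)|\le\rho$. They are $C^1$ and Lipschitz in $(\theta,f)$. The cell of $x_i$ contains $J_i$, and $\sigma_i(R_\theta-f)''\le-c$ on $J_i$ for interior $i$. Moreover $\|R_\theta-f\|=\max_iM_i(\theta,f)$, where*
$$M_i(\theta,f)=\max_{J_i}\sigma_i(R_\theta-f)=\sigma_i(R_\theta-f)(x_i).$$

(b) *The function $f$ is regular. Both $\theta^*(f)$ and $z_i(f)$ are $C^1$ in $f$, and $\theta^*(f)$ lies in the ball concentric with $V$ of half its radius. For $\theta\in V$ and any real $d$,*
$$|\theta-\theta^*(f)|\le C\max_i|M_i(\theta,f)-d|, \tag{5}$$
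$$c|\theta-\theta^*(f)|\le\|R_\theta-f\|-d^*(f)\le C|\theta-\theta^*(f)|. \tag{6}$$

(c) *If $\theta\in\Theta\setminus V$, then $\|R_\theta-f\|>d^*(f)+\bar e$.*

PROOF. Part (a) follows from regularity and the implicit function theorem, which also give $\nabla_\theta M_i=\sigma_i\nabla_\theta R_\theta(x_i)$.

Nondegeneracy is an open condition. Under it, $\Delta\mapsto\nabla_\theta R_\theta\cdot\Delta$ is an isomorphism onto the space of *tangent functions* $T/Q^2$, $\deg T\le N-2$. A nonzero tangent function cannot alternate weakly in sign at $N$ points. Hence, at $(\theta^*(f_0),f_0)$, every $\Delta$ has an index $i$ with $\nabla M_i\cdot\Delta\ge2c|\Delta|$. Shrinking $V$ and $U$, we obtain throughout $V\times U$
$$\max_i\nabla M_i\cdot\Delta\ge c|\Delta|,\qquad \max_i\,[M_i(\tilde\theta,f)-M_i(\theta,f)]\ge c|\tilde\theta-\theta|. \tag{7}$$

The first inequality, applied to $\pm\Delta$, shows that the system $M_i(\theta,f)=d$ has a nonsingular Jacobian in $(\theta,d)$. For small $U$ it therefore has a $C^1$ solution near the center of $V$. This is the best approximation, by the alternation theorem [3]. The second inequality, applied to $\theta$ and $\theta^*(f)$ in both orders, gives (5) and the left half of (6). The right half is clear.

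By (6), the inequality in (c) holds on the boundary of $V$ for a suitable $\bar e$. It then holds outside $V$, since the sets $\{\theta:\|R_\theta-f\|\le d\}$ are convex. ∎

We shall often use the following consequence. If $f,F\in U$ agree at $a$ and $b$, and agree to first order at the interior points $x_i(\theta,f)$, then $R_\theta$ has the same table for both. If this holds for $\theta=\theta^*(f)$, then $f$ and $F$ have the same $\theta^*$ and the same $z_i$.

**PROPOSITION 2.** *Let $f,F\in U$ and $z_i=z_i(f)$. Suppose that $|(F-f)(z_i)|\le v_0$ for all $i$ and $|(F-f)'(z_i)|\le v_1$ for interior $i$, where $v_1\le1$. Then*
$$|\theta^*(F)-\theta^*(f)|\le C(v_0+v_1^2),\qquad |z_i(F)-z_i|\le C(v_0+v_1).$$

PROOF. Let $\theta=\theta^*(f)$. The concavity in Proposition 1(a) gives $|x_i(\theta,F)-z_i|\le Cv_1$ and $|M_i(\theta,F)-d^*(f)|\le v_0+Cv_1^2$. Apply (5) to $F$, and then use the Lipschitz property of $x_i$. ∎

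**PROPOSITION 3.** *For $\theta\in V$ and $f\in U$ the problem LP has a unique solution, and $|\theta+\Delta-\theta^*|\le C|\theta-\theta^*|^2$.*

PROOF. Exactly one $\Delta$ makes the $N$ numbers $M_i+\nabla M_i\cdot\Delta$ equal. By (7), every other increment gives them a larger maximum, so this $\Delta$ solves LP. The gradients are Lipschitz in $\theta$, and all $M_i$ are equal at $\theta^*$. Hence the numbers $\nabla M_i\cdot(\theta+\Delta-\theta^*)$ differ from each other by $O(|\theta-\theta^*|^2)$. Apply (7) to $\pm(\theta+\Delta-\theta^*)$. ∎

**PROPOSITION 4.** *Let $H$ be the Hermite interpolant of $f$ at $y_1,\dots,y_n$, where $n\ge3$ and no point occurs more than twice. Let $|x-y_k|\le b_k$, with $b_1\le\dots\le b_n$. If $f^{(n-1)}$ has Hölder exponent $\alpha\in(0,1]$ and constant $\Gamma$, then*
$$|(f-H)^{(j)}(x)|\le\frac{\Gamma}{(n-1-j)!}\,b_{j+1}\cdots b_{n-1}\,b_n^\alpha,\qquad j=0,1,2.$$
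*For $f$ in a bounded subset of $A(\Omega)$ the right side may be replaced by $C^nb_{j+1}\cdots b_n$.*

PROOF. By Rolle's theorem, $H^{(j)}$ interpolates $g=f^{(j)}$ at points $u_{j+1},\dots,u_n$ with $|x-u_k|\le b_k$, which can be taken distinct if $j\ge1$. The error at $x$ equals
$$\big(g[u_{j+1},\dots,u_{n-1},x]-g[u_{j+1},\dots,u_n]\big)\prod_{k=j+1}^{n-1}(x-u_k).$$
The Hermite–Genocchi formula bounds the first factor by $\Gamma|x-u_n|^\alpha/(n-1-j)!$. In the analytic case Cauchy's estimate gives $\alpha=1$ and $\Gamma\le C^nn!$. ∎

**PROOF OF THEOREMS 1(i) AND 2(i).** By Proposition 3 and (6), $\eta^3$ is comparable to $e_1$, so $\eta$ is as small as we please. We prove by induction that
$$|\theta^{(K)}-\theta^*|\le\eta^{1/2}\varepsilon_K, \tag{8}$$
and that the additional points of step $K$ lie at distance between $\varepsilon_K^2/5$ and $\varepsilon_K^2$ from the corresponding $z_i$. Proposition 3 gives (8) for $K=1,2$, and for all $K$ if $s=2$. Consider therefore a step $K\ge2$ that uses (A).

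By (8), $|x_i^{(k)}-z_i|\le C\eta^{1/2}\varepsilon_k\le\varepsilon_k$ for $k\le K$. Assign the bound $\varepsilon_k$ to this point, and the bound $\varepsilon_k^2$ to the additional points of step $k$. The tolerances are nonincreasing, and (3) gives $\varepsilon_{k+1}\le\eta^{3q}\varepsilon_k^2$ for $k\ge2$. So the bounds are nondecreasing along each list, and no tabulated point coincides with an earlier additional point. In view of (C), no point occurs more than twice. Thus Proposition 4 applies.

*The model.* Fix $\chi\in C^\infty$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For either execution of (A) put
$$F=f+\sum_{i=2}^{N-1}\chi\Big(\frac{x-z_i}{\varepsilon_K}\Big)(H_i-f).$$
Proposition 4, with all $b_k=3\eta^2$, shows that $(H_i-f)''$ tends to $0$ with $\eta$ on $|x-z_i|\le2\varepsilon_K$, uniformly in $K$. Since $H_i-f$ has a double zero in that interval, $\|F-f\|_{C^2}$ also tends to $0$. So $F\in U$.

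The function $R^{(K)}$ has the same table for $F$ as for $f$. Hence (5) gives $|\theta^{(K)}-\theta^*(F)|\le C\eta^{1/2}\varepsilon_K$. If $\theta$ is within $C\eta^{1/2}\varepsilon_K$ of $\theta^{(K)}$, then $x_i(\theta,F)$ is within $C\eta^{1/2}\varepsilon_K$ of $x_i^{(K)}$, and it is the only critical point of $R_\theta-H_i$ in $|x-z_i|\le\varepsilon_K$. For such $\theta$ the model table is therefore the true table for $F$. Proposition 3, applied to $F$, gives
$$|\hat\theta-\theta^*(F)|\le\varepsilon_K^{2q+4}\le\eta\varepsilon_{K+1}. \tag{9}$$
In case (3) the last inequality is immediate. In case (4) it follows from $\mu_j\le\mu_{j-1}$, which gives $\prod_{j=1}^{K-1}\varepsilon_{K-j}^{\mu_j}\ge\eta\varepsilon_K\ge\varepsilon_K^2$.

We now show that, for the last execution of (A), Proposition 2 applies with
$$v_0+v_1^2\le C\eta\varepsilon_{K+1}. \tag{10}$$

*The $C^s$ case.* Proposition 4 gives $v_0\le C\eta\varepsilon_{K+1}$ and $v_1\le C\eta\varepsilon_{K+1}/\varepsilon_K$. Since $\eta\varepsilon_{K+1}\le\varepsilon_K^2$, (10) follows.

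*The analytic case.* By (3) and induction, $\varepsilon_{K+1}=\prod(b/\eta)$, where $b$ runs over the bounds in one list at the end of step $K$. Before (B) a list has $n\ge4$ entries, and the product of their bounds is $\eta^{n-2}\varepsilon_K^3$. For small $\eta$ we have $C^n\eta^{n-2}\le\eta$ for all $n\ge4$. Hence
$$v_0\le\eta\varepsilon_K^3,\qquad v_1\le\eta\varepsilon_K^2.$$
If $q=0$ this proves (10).

If $q\ge1$, Proposition 2 and (9) give $|\hat z_i-z_i|\le C\eta\varepsilon_K^2$, so the additional points lie where we asserted. After they are added,
$$v_0\le\eta\varepsilon_{K+1},\qquad v_1\le\eta\varepsilon_{K+1}/\varepsilon_K^2.$$
Since $\varepsilon_{K+1}/\varepsilon_K^4\le\eta^{3q-4}\le\eta^{-1}$, (10) follows again.

Now (9), (10) and (C) give $|\theta^{(K+1)}-\theta^*|\le C\eta\varepsilon_{K+1}$, which completes the induction. By (6), $e_K\le\varepsilon_K\le\bar e$.

In case (3), $\varepsilon_K\le\eta^{\tau^{K-2}}$ for $K\ge2$. In case (4), the positive numbers $a_K=\log(\eta/\varepsilon_K)$ satisfy $a_{K+1}\ge\sum_{j<K}\mu_ja_{K-j}$. Only finitely many $\mu_j$ are nonzero, so (2) and induction give $a_K\ge c\tau_s^K$. ∎

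## 4. The lower bound

We shall change $f$ at every step, without changing the earlier data, so that the points $z_j(f)$ keep away from all points the method has seen. The main observation is that a search of dimension $r$ is decided by $r+1$ extrema. Changing the height of some other extremum moves $z_j$, while the result of the search and its $j$th tabulated point stay fixed.

Let $f\in U$ and let $k$ be interior. Let $L_k$ be the tangent function at $\theta^*(f)$ such that, for some constant $\gamma$,
$$L_k(z_k)=1+\sigma_k\gamma,\qquad L_k(z_i)=\sigma_i\gamma\quad(i\ne k).$$
It exists and is unique, by the nonsingularity found in Proposition 1. Let $h\in C^2$ be supported in $J_k$, and differentiate in the direction $h$. The equations $S^*(z_i)=\sigma_id^*$ give $\dot R^*=h(z_k)L_k$. The equations $S^{*\prime}(z_j)=0$ then give
$$\dot z_j=\frac{h'(z_j)-h(z_k)L_k'(z_j)}{S^{*\prime\prime}(z_j)}\qquad(j\text{ interior}). \tag{11}$$

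**PROPOSITION 5.** *There are polynomials $g$, of bounded degree and arbitrarily small, such that on some ball $\bar U\subset U$ about $\bar f=f_0+g$ we have $|L_k'(z_j)|\ge c$ for all interior $j\ne k$.*

PROOF. Keep $R^*=R^*(f_0)$ fixed and regard the interior $z_i$ as variables. We have $\gamma\ne0$, since otherwise $L_k$ would have $N-1$ zeros. So $L_k=\gamma u$, where $u$ is the tangent function with $u(z_i)=\sigma_i$ for $i\ne k$. The number $u'(z_j)$ is a rational function of the variables. We claim that it does not vanish identically.

Move $z_j$ alone, to a position $y$. Let $u_0$ be the original $u$, and let $v=Q^{*-2}\prod_{i\ne j,k}(x-z_i)$. Then
$$u=u_0+t(y)v,\qquad t=(\sigma_j-u_0)/v,\qquad u'(y)=-t'(y)v(y).$$
If $u'(y)$ vanished for all $y$ in an interval, then $t$ would be constant and $u_0+tv\equiv\sigma_j$. But this function equals $-\sigma_j$ at a neighbor of $z_j$ other than $z_k$. The claim follows.

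Choose points $\tilde z_i$, arbitrarily near the $z_i$, at which none of these rational functions vanishes. Let $g$ be the Hermite interpolant with $g(a)=g(b)=0$ and
$$g(\tilde z_i)=S^*(\tilde z_i)-\sigma_id^*,\qquad g'(\tilde z_i)=S^{*\prime}(\tilde z_i)\qquad(i\text{ interior}).$$
It tends to $0$ as $\tilde z\to z$. The function $f_0+g$ has best approximation $R^*$ and extremal points $\tilde z_i$. Continuity gives $\bar U$. ∎

Fix $\bar f$ and $\bar U$. From now on constants may depend on them.

Let $\Lambda\subset V$ be nonempty, compact and convex, of dimension at most $r$. For a nonempty set $E$ of indices, let $\theta_E(f)$ be the lexicographically first minimizer of $\max_{i\in E}M_i(\theta,f)$ over $\Lambda$. When $E$ consists of all indices, write $\theta_\Lambda(f)$. Part (a) below is a Helly argument of the kind familiar in generalized linear programming [1].

**PROPOSITION 6.** *Let $f,F\in U$.*

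(a) *$\theta_\Lambda(f)=\theta_E(f)$ for some $E$ with at most $r+1$ elements.*

(b) *If $\theta$ minimizes $\|R_\theta-f\|$ over $\Lambda$, and $R_\theta$ has the same table for $F$ as for $f$, then $\theta$ minimizes $\|R_\theta-F\|$ over $\Lambda$.*

PROOF. (a) Let $\theta_+=\theta_\Lambda(f)$, let $d$ be its error, and let $\prec$ be the strict lexicographic order. Put
$$B_i=\{\theta\in\Lambda:M_i<d\}\cup\{\theta\in\Lambda:M_i\le d,\ \theta\prec\theta_+\}.$$
The condition $M_i\le d$ means that $\sigma_i(P-fQ)\le dQ$ on $J_i$, and $M_i<d$ means that this inequality is strict throughout $J_i$. These inequalities are linear in $\theta$. So both parts of $B_i$ are convex, and an open segment joining the two parts lies in the first. Thus $B_i$ is convex.

By the definition of $\theta_+$, the $B_i$ have no common point. By Helly's theorem, $\bigcap_{i\in E}B_i$ is empty for some $E$ with $|E|\le r+1$. Since $\max_{i\in E}M_i(\theta_+,f)\le d$, this says that $\theta_E(f)=\theta_+$.

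(b) Suppose that $\tilde R=\tilde P/\tilde Q$ in $\Lambda$ approximates $F$ better than $R=R_\theta$ does. Then $\sigma_i(\tilde R-R)(x_i)<0$ at every tabulated point at which $M_i$ is maximal. Along the segment from $R$ to $\tilde R$, the initial derivative of $M_i(\cdot,f)$ is $\sigma_i(\tilde Q/Q)(\tilde R-R)(x_i)$. It is negative for all these $i$, contrary to the minimality of $\theta$ for $f$. ∎

**PROPOSITION 7.** *Let $l+m\ge r+3$. There are constants $c_1,\eta_1\in(0,1)$ with the following property. For each interior $k$ let $h_k$ be supported in $J_k$, with $\|h_k\|_{C^2}\le\eta_1$. Suppose that*
$$F_t=F+\sum_kt_kh_k\in\bar U\quad\text{for all }t\in[0,1]^{l+m}.$$
*Write $z_k=z_k(F)$, and let $w>0$.*

(a) *Suppose that $|h_k(z_k)|=w$ and $h_k'(z_k)^2\le\eta_1w$ for all $k$. Then for every $\Lambda$ as above there is a $t$ such that*
$$|x_j(\theta_\Lambda(F_t),F_t)-z_j(F_t)|\ge2c_1w\quad\text{for all interior }j.$$

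(b) *Suppose that $|h_k'(z_k)|=w$ and $|h_k(z_k)|\le\eta_1w$ for all $k$. Let at most $q$ points be given in each interior $J_j$. Then there is a $t$ such that each $z_j(F_t)$ is at distance at least $2c_1w$ from the given points in $J_j$.*

PROOF. (a) Since $w\le\eta_1$, Proposition 2 gives $|z_k(F_t)-z_k|\le C\sqrt{\eta_1w}$. By Taylor's formula,
$$|h_k(z_k(F_t))-h_k(z_k)|\le C\eta_1w\le w/2$$
if $\eta_1$ is small. So (11) and Proposition 5 give, on the whole cube,
$$|\partial z_j(F_t)/\partial t_k|\ge cw\qquad(j\ne k). \tag{12}$$
These derivatives are continuous, and so have constant signs.

Let $n=2^NN$ and consider the grid $\{0,1/n,\dots,1\}^{l+m}$. Fix an interior $j$ and a set $E$ with $1\le|E|\le r+1$. With $c$ as in (12), call a grid point *bad for $(E,j)$* if
$$|x_j(\theta_E(F_t),F_t)-z_j(F_t)|<cw/(2n).$$

Since $l+m\ge r+3$, there is an interior $k\notin E\cup\{j\}$. When $t_k$ alone varies, $F_t$ does not change on any $J_i$ with $i\in E\cup\{j\}$. Hence $\theta_E(F_t)$ and $x_j(\theta_E(F_t),F_t)$ do not change. By (12), each grid line in the direction $k$ contains at most one point that is bad for $(E,j)$.

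There are at most $n$ pairs $(E,j)$, and each makes at most a fraction $1/(n+1)$ of the grid bad. So some $t$ is bad for no pair. By Proposition 6(a), this $t$ has the required property.

(b) Now $|z_k(F_t)-z_k|\le Cw$. At the point $z_k(F_t)$ we therefore have $|h_k'|\ge(1-C\eta_1)w$ and $|h_k|\le C\eta_1w$. For small $\eta_1$, (11) gives $|\partial z_k(F_t)/\partial t_k|\ge cw$.

Use the grid with $n=(q+1)N$. A given point of $J_k$ is at distance less than $cw/(2n)$ from $z_k(F_t)$ for at most one point of each grid line in the direction $k$. There are fewer than $n$ given points, so the same count applies. ∎

In the two remaining proofs we replace every $\Lambda_K$ by $\Lambda_K\cap V$, and stop the construction, with the current function as $f$, if this set is empty. This loses nothing. By Proposition 1(c), a run so obtained is a run of the given method as long as $e_K\le\bar e$. At the first violation of this inequality, or at an empty intersection, the method escapes.

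**PROOF OF THEOREM 2(ii).** Let $\eta>0$ now be a small free parameter. Put $\delta_k=\rho$ for $k\le0$, and
$$w_K=\eta2^{-K}\prod_{j\ge0}\delta_{K-j}^{\mu_j},\qquad\delta_{K+1}=c_1w_K\qquad(K\ge0).$$
The $\delta_k$ are nonincreasing. Starting from $F=\bar f$, we modify $F$ once before each table is delivered. The point $x_i^{(k)}$, for interior $i$, will be at distance at least $2\delta_k$ from $z_i(F)$ when it is delivered, and at distance at least $\delta_k$ ever after.

Suppose that $K\ge0$ tables have been delivered, so that $\Lambda_K$ is determined. Let $j_0$ be the last index with $\mu_{j_0}>0$, so that $s=2j_0+\mu_{j_0}$. With $\beta=\delta_{K-j_0}$ and $z_i=z_i(F)$, put
$$h_i(x)=w_K\,\chi\Big(\frac{2(x-z_i)}{\beta}\Big)\prod_{k=\max(1,K-j_0+1)}^{K}\bigg(\frac{x-x_i^{(k)}}{z_i-x_i^{(k)}}\bigg)^2.$$
This function is supported in $J_i$. It vanishes with its derivative at all earlier tabulated points, because those missing from the product are at distance at least $\beta$ from $z_i$. Passing to the variable $(x-z_i)/\beta$, we find
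$$\|h_i\|_{C^s}\le Cw_K\beta^{-s}\prod_{0\le j<j_0}(\beta/\delta_{K-j})^2=C\eta2^{-K}. \tag{13}$$
Also
$$h_i(z_i)=w_K,\qquad|h_i'(z_i)|\le Cw_K/\delta_K,\qquad w_K\le\eta2^{-K}\delta_K^2.$$

For small $\eta$, (13) keeps all the functions of the construction in a ball about $\bar f$ whose closure lies in $\bar U$. So Proposition 7(a) applies with $\Lambda=\Lambda_K\cap V$. Replace $F$ by the resulting $F_t$, and deliver $\theta^{(K+1)}=\theta_\Lambda(F_t)$ with its table.

The new points have the required distance $2\delta_{K+1}$. The earlier tables are unchanged, and the earlier iterates remain minimizers by Proposition 6(b). By Proposition 2, each $z_i$ has moved by at most $C\eta2^{-K}\delta_K$. The sum of these movements over $K\ge k$ is at most $\delta_k$ for small $\eta$, so the distances are maintained.

By (13), the functions $F$ converge in $C^s$ to some $f\in\bar U$ with $\|f-\bar f\|_{C^s}\le C\eta$. All the tables are correct for $f$, and by Proposition 6(b) the iterates form a run for $f$. From (6),
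$$e_K\ge c|\theta^{(K)}-\theta^*(f)|\ge c|x_2^{(K)}-z_2(f)|\ge c\delta_K. \tag{14}$$

Finally, for fixed $\eta$, the numbers $a_K=\log(1/\delta_K)$ satisfy $a_{K+1}=\sum_j\mu_ja_{K-j}+O(K+1)$. By (2), the quantity $\max_{-j_0\le k\le K}a_k\tau_s^{-k}$ increases by $O((K+1)\tau_s^{-K})$ at each step. It is therefore bounded, which gives (1). ∎

**PROOF OF THEOREM 1(ii).** For small $\eta>0$ put
$$\kappa_K=\eta^{(K+1)^2},\qquad\Pi_K=\prod_{k=1}^K\delta_k^{2q+2},\qquad w_K=\kappa_K\Pi_K,\qquad\delta_{K+1}=c_1w_K\qquad(K\ge0).$$
For every fixed $C$, the sum $\sum_KC^{K+1}\kappa_K^{1/2}$ is finite and tends to $0$ with $\eta$. This gives all the smallness conditions below, uniformly in $K$.

We start from $F=\bar f$. For interior $i$ we prescribe the *separation* $\delta_k$ for $x_i^{(k)}$, and the separation $c_1\delta_k^2$ for the additional points of step $k$ in $J_i$. The distance of each such point from $z_i(F)$ will be at least twice its separation when its data are delivered, and at least its separation ever after. Points outside $J_i$ are always at distance at least $\rho$ from $z_i(F)$.

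Suppose that the tables and additional values of steps $1,\dots,K$ have been delivered, where $K\ge0$. Let $W$ be the product of $(x-a)(x-b)$, of a factor $(x-y)^2$ for each interior tabulated point $y$, and of a factor $x-y$ for each additional point $y$. Then $\deg W\le C(K+1)$. Adding to $F$ a smooth multiple of $W$ preserves all the data, provided we stay in $U$. By Proposition 6(b), it also preserves the results of the earlier searches.

Let $\omega_K$ be the least separation so far. Thus $\omega_K=\delta_K$ if $q=0$ and $\omega_K=c_1\delta_K^2$ if $q\ge1$, and we put $\omega_0=\rho$. For interior $i$ and $z_i=z_i(F)$,
$$|W(z_i)|\ge c^{K+1}\Pi_K,\qquad\Big|\frac{W'(z_i)}{W(z_i)}\Big|\le\frac{C(K+1)}{\omega_K},\qquad w_K\le C\kappa_K\omega_K^2. \tag{15}$$
Fix functions $\chi_i\in C^\infty$, supported in $J_i$ and equal to $1$ within $2\rho$ of $z_i(f_0)$.

*First stage: the next table.* Put $h_i=w_K\chi_iW/W(z_i)$. By (15),
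$$\|h_i\|_{C^2}\le C^{K+1}\kappa_K,\qquad h_i(z_i)=w_K,\qquad h_i'(z_i)^2\le C(K+1)^2\kappa_Kw_K.$$
Proposition 7(a), with $\Lambda=\Lambda_K\cap V$, gives $F_t$ and $\theta^{(K+1)}=\theta_\Lambda(F_t)$. The interior tabulated points of $\theta^{(K+1)}$ are at distance at least $2\delta_{K+1}$ from the $z_i(F_t)$. By Proposition 2, each $z_i$ moves by at most $C(K+1)\kappa_K\omega_K$.

The function $F_t$ need not be analytic, so we replace it. Write $F_t=F+W\varphi$, where $\|\varphi\|_{C^{4N}}\le C^{K+1}\kappa_K$. Let $g$ be the Hermite interpolant matching $\varphi$ and $\varphi'$ at the points $x_i(\theta^{(K+1)},F_t)$ and $z_i(F_t)$. There are at most $2N$ such points. Divided differences are bounded by derivatives, however close the points are. So Newton's formula bounds the coefficients of $g$ by $C^{K+1}\kappa_K$, and for each $T$
$$\max_{x\in\mathbb C,\ |x|\le T}|W(x)g(x)|\le C_T^{K+1}\kappa_K. \tag{16}$$

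The function $F+Wg$ agrees with $F_t$ to first order at the interpolation points. Hence the two functions give $R^{(K+1)}$ the same table, and they have the same $\theta^*$ and the same $z_i$. By Proposition 6(b), $\theta^{(K+1)}$ is also a minimizer for $F+Wg$. We take $F+Wg$ as the new $F$ and deliver $R^{(K+1)}$ with its table.

*Second stage: the additional values.* This stage is omitted if $q=0$. The method now names its additional points for step $K+1$. Put
$$\delta=\delta_{K+1},\qquad W_1=W\prod_{i=2}^{N-1}(x-x_i^{(K+1)})^2.$$
Fix an interior $i$, and let $z_i$ refer to the new $F$. Write $W_1=(x-x_i^{(K+1)})^2G$ and $D=|z_i-x_i^{(K+1)}|\ge\delta$. The polynomial $G$ satisfies the first two estimates in (15). We define a polynomial $Z_i$ as follows.

- If $D\le\sqrt\delta$, put $Z_i=W_1$. By (15), $D\,|G'(z_i)/G(z_i)|\le C(K+1)\kappa_K^{1/2}\le1$. Hence $|Z_i'(z_i)|\ge D|G(z_i)|$, while $|Z_i(z_i)|=D^2|G(z_i)|$.
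- If $D>\sqrt\delta$, put $Z_i=(x-z_i)W_1$. Then $|Z_i'(z_i)|=D^2|G(z_i)|$ and $Z_i(z_i)=0$.

In both cases
$$|Z_i'(z_i)|\ge c^{K+1}\delta\,\Pi_K,\qquad|Z_i(z_i)|\le\sqrt\delta\,|Z_i'(z_i)|.$$
Put $h_i=\delta^2\chi_iZ_i/Z_i'(z_i)$. Since $\delta\le\kappa_K\Pi_K$, this is $W_1$ times a function whose $C^{4N}$ norm is at most $C^{K+1}\kappa_K$.

Proposition 7(b), with $w=\delta^2$, gives an $F_t$ for which the named points are at distance at least $2c_1\delta^2$ from the interior $z_i(F_t)$. Each $z_i$ moves by at most $C\delta^2\le C\kappa_K\delta$. As in the first stage, replace $F_t$ by a function $F+W_1g$ with the same $z_i$, where the polynomial $W_1g$ satisfies the bound (16). Take this as the new $F$, and deliver its values at the named points.

*Conclusion.* Each movement of $z_i$ is at most $C(K+1)\kappa_K$ times every separation prescribed for points already delivered. For small $\eta$ these factors have sum at most $1$, so all the separations are maintained.

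By (16), the added polynomials have a sum that converges on every disc. This sum is entire, and tends to $0$ on $\Omega$ with $\eta$. So the functions $F$ converge to an $f\in\bar U$, as near $\bar f$ as we please, with $f-f_0$ entire. All the data are correct for $f$, the iterates form a run, and (14) holds as before.

Finally, for fixed $\eta$, the sums $A_K=\sum_{k=1}^K\log(1/\delta_k)$ satisfy
$$A_{K+1}=(2q+3)A_K+O((K+1)^2).$$
Hence $A_K=O((2q+3)^K)$, which gives (1). ∎

## 5. Application

The theorems count tables and assume exact arithmetic. They say nothing about the cost of locating the extrema, about rounding errors, or about convergence from a poor initial approximation. For $q=0$ the algorithm of Section 2 solves at most two linear programs per table. The first is that of [5], and the second has the same size and needs no new information about $f$.

The gain for $q=0$ comes from memory. If $l+m\ge r+3$, no method of class $(r,0)$ satisfies $e_2\le Ce_1^\tau$ with $\tau>2$ for all $f$ near $f_0$ in $A(\Omega)$ and all small $e_1$. To see this, choose $\Delta$ whose tangent function has nonzero derivative at every interior $z_j(\bar f)$. This is possible by Proposition 5. Start from $\theta^*(\bar f)+\lambda\Delta$ with $\lambda>0$ small. Then $|x_j^{(1)}-z_j|\ge c\lambda$. The first stage above, with $K=1$, $\delta_1=c\lambda$ and fixed $\eta$, gives an $f$ for which $e_2\ge c'\lambda^2$. The first table is unchanged, so $e_1\le C\lambda$ by (5) and (6). For a method without memory, such as that of [5], every step is a first step.

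Some bound on $r$ is necessary in (ii). If $m=0$, the polynomials with $\sigma_1(R-f)(a)=\sigma_N(R-f)(b)$ form a known set of dimension $l$ that contains $R^*$, so one search with $r=l$ solves the problem. We do not claim that the condition $l+m\ge r+3$ is the weakest possible.

**EXAMPLE.** Regular functions exist for every type. On $[-1,1]$ take $f_0=R-T_{N-1}$, where $R\in R_{l,m}$ is nondegenerate and $T_{N-1}$ is the Chebyshev polynomial. For $m=0$, every $f_0\in C^{l+1}$ whose $(l+1)$st derivative has no zero is regular, for instance $e^x$. Indeed $S^{*\prime}$ then has at most $l$ zeros, counted with multiplicity.

Near a regular function of the stated class, and for $l+m\ge4$, the optimal local orders are as follows, with or without an exact line search.

| Class of $f$ | Additional points per extremum | Optimal order |
|---|---|---|
| $C^2$ | 0 | $2$ |
| $C^3$ | 0 | $1+\sqrt2$ |
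| $C^4$ | 0 | $1+\sqrt3$ |
| analytic | 0 | $3$ |
| analytic | 1 | $5$ |
| analytic | 2 | $7$ |
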